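\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwComment{cost}{(}{)}
\newcommand{\occ}{\operatorname{occ}}

\title{Adaptive Exact Learning When Only Shape Matters: Optimal String Reconstruction from Order-Preserving and Parameterized Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive Exact Learning When Only Shape Matters}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give tight bounds on the number of adaptive yes/no queries needed to reconstruct a hidden string when the oracle compares shapes instead of letters, as in order-preserving and parameterized matching. Afshar, Amir, Goodrich and Matias asked whether such queries allow more efficient reconstruction. For a string of length $n$ over $\sigma\le n$ letters, we show that the query complexity with substring queries of either kind is
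\[
\Theta\left(n\lg\sigma+n\min\left(\sigma,\frac{\lg n}{\lg\lg n}\right)\right),
\]
whereas ordinary substring queries require $\Theta(\sigma n)$. With order-preserving subsequence queries, we show that the randomized query complexity is $\Theta(n\lg\sigma)$.

In particular, a hidden permutation can be learned from $O(n\lg n)$ questions of the form ``Do you contain this pattern?'', for consecutive as well as for classical patterns. This matches the cost of comparison sorting, although no answer says where a pattern occurs. If the permutation avoids some fixed pattern, which need not be known, then our subsequence algorithm asks only $O(n)$ queries.
\end{abstract}

\section{Introduction}

In \emph{exact learning}, a learner must identify a hidden object and pays for every question it asks about it~\cite{angluin}. Suppose, for instance, that a sphinx has a melody in mind, say $S=3\,7\,1\,5\,2\,6\,4$, with pitches written as numbers. Bob may hum any tune, and the sphinx tells him whether it occurs in $S$. The catch is that the sphinx hears only which notes are higher than which. Thus $1\,3\,2$ occurs, because it has the same shape as $1\,5\,2$, while $1\,2\,3$ occurs only if notes of $S$ may be skipped. The sphinx never says where a tune occurs. How many tunes must Bob hum before he knows the melody?

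The sphinx is performing \emph{order-preserving matching}~\cite{kim,kubica}, which is used to search numerical series for trends. When $S$ is a permutation, Bob is asking whether $S$ contains a given consecutive pattern or, if notes may be skipped, a given classical pattern. Another sphinx might notice only which letters are equal. This is \emph{parameterized matching}~\cite{baker}, which is used to find program code that has been copied with its variables renamed. In both settings, the game measures how quickly a search interface that returns a single bit gives away the data behind it.

The usual way to reconstruct a string is to extend a known piece of it by trying every possible new letter. Here that takes $O(\sigma n)$ queries, which is quadratic for permutations, while counting gives a lower bound of only $\Omega(n\lg\sigma)$. Bob can ask about many extensions at once by dropping letters from the known piece, since a shorter tune makes fewer distinctions. But a shorter tune may also match somewhere else in $S$, and then a ``yes'' misleads him. We show that such false positives can be controlled for every $S$, and we determine what they cost.

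\subsection{Related Work}

Adaptive string reconstruction goes back to Skiena and Sundaram~\cite{ss}. For exact matching, they show that $\Theta(\sigma n)$ substring queries are necessary and sufficient, with a lower bound of $\sigma n/4-O(n)$, and that $O(n\lg\sigma+\sigma\lg n)$ subsequence queries suffice. Constants and lower-order terms have since been improved by Iwama {\it et al.}~\cite{iwama}, Afshar {\it et al.}~\cite{aagm}, and Richomme and Rosenfeld~\cite{rr}. Afshar {\it et al.} also give better bounds for periodic and nearly periodic strings, and Fici {\it et al.}~\cite{fpv} do so for compressible strings. For general alphabets, these bounds on substring queries still carry a factor of $\sigma$.

Among their open questions, Afshar {\it et al.}~\cite{aagm} ask whether order-preserving or parameterized queries make reconstruction more efficient. We know of no earlier bounds for these queries beyond the two immediate ones mentioned above.

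\subsubsection{Reconstructing Permutations from Patterns}
There is a non-adaptive literature on when a permutation is determined by the patterns obtained by deleting a few of its entries, e.g., see~\cite{smith,raykova,gl}. There the large patterns are given as input. In our setting, finding even one large pattern is the main difficulty.

\subsubsection{Other Queries to a Hidden Permutation}
Afshani {\it et al.}~\cite{afshani} study a Mastermind-like game with a hidden permutation. Opler~\cite{opler} shows how to sort a sequence that avoids an unknown fixed pattern in linear time, with the optimal dependence on the pattern. In both models a query names the entries that it concerns, which a pattern query cannot do. We nevertheless obtain Opler's bound for the number of pattern queries.

\subsection{Our Results}

Let $S$ have length $n$ and at most $\sigma$ distinct letters, where $2\le\sigma\le n$. We prove the following.
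\begin{itemize}
\item $S$ can be reconstructed deterministically from
\[
O(n\lg\sigma+n\min(\sigma,\lg n/\lg\lg n))
\]
order-preserving substring queries, or from that many parameterized substring queries. This is always $O(n\lg n)$.
\item This bound is tight for all $n$ and $\sigma$, even for randomized algorithms. So these queries beat ordinary substring queries by more than a constant factor exactly when $\sigma=\omega(\lg n/\lg\lg n)$.
\item $S$ can be reconstructed from $O(n\lg\sigma)$ order-preserving subsequence queries by a Las Vegas algorithm. This is also tight.
\item The same algorithm adapts to structure. If $S$ has at most $c^u$ subsequence patterns of each length $u$, where $c\ge2$, then it asks $O(n\lg c)$ queries. This is linear, and optimal, for permutations that avoid a fixed pattern.
\end{itemize}
Our algorithms run in polynomial time and are not given $n$, $\sigma$ or $c$. We regard the subsequence algorithm as our main contribution. Its analysis shows that an expensive run would allow someone who knows $S$, and a short hint, to predict the algorithm's random choices.

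\subsection{Preliminaries}

Letters are rational numbers, and $[k]=\{1,\dots,k\}$. We write $X[i..j]$ for a substring of $X$ and $X^R$ for the reversal of $X$. Two strings $X,Y$ of equal length are
\begin{itemize}
\item an \emph{order-preserving match} if $X[i]<X[j]\iff Y[i]<Y[j]$ for all $i,j$;
\item a \emph{parameterized match} if $X[i]=X[j]\iff Y[i]=Y[j]$ for all $i,j$.
\end{itemize}
The first relation implies the second. Both are equivalence relations, and both survive reversing the two strings or deleting the same positions from them. The equivalence class of a string is its \emph{pattern}. To \emph{reconstruct} $S$ is to output a string that matches $S$, which is all that the queries can reveal. If the set of letters of $S$ is known, as for a permutation, then the order-preserving pattern determines $S$ itself.

We assume $n\ge4$. Our lower bounds apply to randomized algorithms that know $n$ and $\sigma$ and succeed with probability at least $1/2$. By Markov's inequality they also apply, up to a factor of two, to the expected cost of Las Vegas algorithms.

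\begin{lemma}\label{lem:count}
Reconstructing an unknown member of a family of $M$ pairwise non-matching strings requires at least $\lg M-1$ yes/no queries. In particular, reconstructing $S$ requires $\Omega(n\lg\sigma)$ queries under either kind of matching.
\end{lemma}

\begin{proof}
For some setting of its coins the algorithm is correct on $M/2$ members, and $Q$ queries allow at most $2^Q$ outputs. For the second claim, let $s=\max(2,\lfloor\sigma/2\rfloor)$ and take the $s^{n-s}$ strings over $[s]$ that begin with $1\,2\cdots s$.
\qed
\end{proof}

\section{Substring Queries}\label{sec:substr}

Fix either of the two kinds of matching. In this section, a query asks whether a string $X$ \emph{occurs} in $S$, that is, whether it matches a substring of $S$. We prove the following.

\begin{theorem}\label{thm:substr}
The query complexity of reconstructing $S$ from order-preserving substring queries, or from parameterized substring queries, is
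\[
\Theta\left(n\lg\sigma+n\min\left(\sigma,\frac{\lg n}{\lg\lg n}\right)\right).
\]
The upper bound is achieved by a deterministic polynomial-time algorithm that knows neither $n$ nor $\sigma$.
\end{theorem}

As in~\cite{ss}, we append letters for as long as possible and then prepend letters. We first describe how to append one letter, then bound the total cost, and finally prove the lower bound. The algorithm predicts from contexts of all lengths, in the spirit of PPM compression~\cite{ppm}, and it uses centroid search, which Fici {\it et al.}~\cite{fpv} apply to suffix trees.

\subsection{Appending a Letter}

Let $T$ be a string of length $m\ge1$ that occurs in $S$, and let $T_\ell$ be its suffix of length $\ell$. Form a set $\Gamma$ of \emph{options} by choosing one letter $x$ for each possible pattern of $Tx$. It consists of the letters of $T$, together with one new letter (for parameterized matching) or one letter from each gap between or beyond them (for order-preserving matching). Hence $|\Gamma|\le2\sigma+1$. An option $x$ is \emph{valid} if $Tx$ occurs in $S$.

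For each \emph{level} $\ell\in\{0,\dots,m\}$, let $\mathcal P_\ell$ be the partition of $\Gamma$ according to the pattern of $T_\ell x$. Then $\mathcal P_0$ has one class and $\mathcal P_m$ consists of singletons.

\begin{lemma}\label{lem:split}
$\mathcal P_{\ell+1}$ arises from $\mathcal P_\ell$ by splitting at most one class into at most three parts.
\end{lemma}

\begin{proof}
Let $T_{\ell+1}=aT_\ell$. The only new information about an option is how it compares with $a$. If $a$ appears in $T_\ell$, this is already determined. Otherwise it is determined for every class except the one containing $a$, and there are at most three outcomes.
\qed
\end{proof}

We treat short and long suffixes differently. For a short suffix, we look at what followed it earlier in $T$. The \emph{history} of level $\ell$ lists, for those $i=1,\dots,m-\ell$ such that $T[i..i+\ell-1]$ matches $T_\ell$, the pattern of $T[i..i+\ell]$. Let $\lambda$ be the least level whose history is empty. Then $1\le\lambda\le m$, and all higher levels have empty histories too.

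Put $b(m)=2+\lfloor\sqrt{\lg m}\rfloor$. The \emph{cache} of a level $\ell<\lambda$ holds the $2b(m)$ most recent distinct patterns in its history, or all of them if there are fewer. An option $x$ \emph{misses} at this level if the pattern of $T_\ell x$ is not in the cache. Let $\mu(x)$ be the number of levels at which $x$ misses. This number is constant on each class of $\mathcal P_\lambda$, and computing it takes no queries.

For long suffixes we use the oracle. A \emph{node} is a set $C\subseteq\Gamma$ that is a class of $\mathcal P_\ell$ for some $\ell\ge\lambda$, and its level is the largest such $\ell$. Under inclusion, the nodes form a forest whose roots are the classes of $\mathcal P_\lambda$ and whose leaves are the singletons. Each internal node has two or three children, so there are $O(\sigma)$ nodes. To \emph{test} a node $C$ of level $\ell$, we ask whether $T_\ell x$ occurs in $S$, for any $x\in C$. A node containing a valid option tests positive. A leaf has level $m$, so it tests positive only if its option is valid.

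Algorithm~\ref{alg:append} searches the trees in order of their misses. Query costs are given in parentheses.

\begin{algorithm}[t]
\caption{Finding a valid option for $T$, if there is one.}
\label{alg:append}
\DontPrintSemicolon
\SetKwProg{Fn}{function}{}{}
\Fn{\textup{\textsf{Append}}$(T)$}{
 \ForEach{root $C_0$, in nondecreasing order of $\mu$}{
  Test $C_0$ \cost*{$1$}
  \While{$C_0$ is positive and has not been discarded}{
   Let $C=\textsf{Descend}(C_0)$ \cost*{$O(\lg\sigma)$}
   \lIf{$C$ is a leaf $\{x\}$ of the forest}{\Return $x$}
   Call $C$ a \emph{decoy}, and discard it and its descendants\;
  }
 }
 \Return ``none''\;
}
\Fn{\textup{\textsf{Descend}}$(C_0)$}{
 Let $R$ be the tree of $C_0$ without its discarded nodes\;
 \While{$|R|>1$}{
  Test a node whose subtree $R'$ in $R$ has $|R|/8\le|R'|\le3|R|/4$ \cost*{$1$}
  Replace $R$ by $R'$ if the test is positive, and by $R\setminus R'$ otherwise\;
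 }
 \Return the only node of $R$\;
}
\end{algorithm}

\begin{lemma}\label{lem:append}
\textup{\textsf{Append}} returns a valid option if one exists. If it returns $x$ after finding $d$ decoys, then it has asked at most
\[
\min\bigl(2\sigma+1,\;4b(m)+4\mu(x)+3\bigr)+O((d+1)\lg\sigma)
\]
queries. If no option is valid, it returns ``none'' after $O(\sigma\lg\sigma)$ queries.
\end{lemma}

\begin{proof}
The node required by \textsf{Descend} exists: walk down from the top of $R$, always entering a largest subtree, until the size is at most $3|R|/4$. The previous size $r\ge2$ exceeds $3|R|/4$, so the current size is at least $(r-1)/3\ge|R|/8$. Hence \textsf{Descend} asks $O(\lg\sigma)$ queries.

The top node of $R$ is always positive, and each child of the returned node has tested negative or has been discarded. By induction, a decoy contains no valid option. So no valid option is ever discarded, and a returned option is valid. There are $O(\sigma)$ nodes, which gives the last claim.

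It remains to count the roots tested in a call that returns $x$. There are at most $2\sigma+1$ roots in all, and each tested root misses at most $\mu=\mu(x)$ times. If $\lambda\le2\mu+1$, then there are at most $2\lambda+1\le4\mu+3$ roots, by Lemma~\ref{lem:split}.

Otherwise, let $\ell_0=\lambda-2\mu-1$. The caches of levels $\ell_0,\dots,\lambda-1$ have at most $2b(m)(2\mu+1)$ entries in total, and the options that agree with a given entry all lie in one class of $\mathcal P_{\ell_0}$. A tested root agrees with at least $\mu+1$ of these entries. Therefore the tested roots lie in at most $4b(m)$ classes of $\mathcal P_{\ell_0}$. By Lemma~\ref{lem:split}, these classes together contain at most $4b(m)+2(2\mu+1)$ classes of $\mathcal P_\lambda$.
\qed
\end{proof}

\subsection{Amortizing Decoys and Misses}

A \emph{phase} starts from any nonempty string that occurs in $S$ and appends the options returned by \textsf{Append} until there is none. A single call may be expensive, but we show that a whole phase is not.

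The patterns of the substrings of $S$ form a trie, in which the parent of a pattern is obtained by deleting its last letter. Every leaf is the pattern of a suffix of $S$. So, writing $\deg(u)$ for the number of children of $u$, we have
\begin{equation}\label{eq:trie}
\sum_{u:\,\deg(u)\ge1}(\deg(u)-1)<n.
\end{equation}

\begin{lemma}\label{lem:decoys}
The successful calls of a phase find fewer than $n$ decoys in total.
\end{lemma}

\begin{proof}
Consider a call that returns $x$, a level $\ell\ge\lambda$, and the pattern $u$ of $T_\ell$. The decoys of level $\ell$ are distinct classes of $\mathcal P_\ell$ that test positive and do not contain $x$. They give distinct children of $u$, all different from the pattern of $T_\ell x$, which is also a child of $u$. So there are at most $\deg(u)-1$ of them. The history of level $\ell$ is empty, so $u$ was not the pattern of a suffix in any earlier call of the phase. Each $u$ is therefore charged at most once, and \eqref{eq:trie} applies.
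\qed
\end{proof}

The next proof combines the segment argument for LRU paging~\cite{st} with a count of light edges in the trie. A similar count bounds the sum of irreducible LCP values~\cite{kmp}.

\begin{lemma}\label{lem:misses}
The options $x$ returned in a phase satisfy $\sum\mu(x)=O(n\lg n/\lg\lg n)$.
\end{lemma}

\begin{proof}
Since $\mu(x)\le m$, the calls with $m<\sqrt n$ contribute at most $n$. In the other calls we may shrink the caches to size $2b$, where $b=b(\sqrt n)$, because this only adds misses.

Let $F$ be the string at the end of the phase. Let $\occ(u)$ be the number of positions of $F$ at which a substring with pattern $u$ starts. The \emph{requests} at $u$ are the patterns of those substrings $F[i..i+|u|]$, from left to right, whose first $|u|$ letters have pattern $u$. Each miss of a returned option corresponds to its own request at some $u$. This request is not the first at $u$, and it is not among the $2b$ most recent distinct requests at $u$.

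Call a request $v$ at $u$ \emph{rare} if $\occ(v)\le\occ(u)/b$, and let $r(u)$ be the number of rare requests at $u$. Fewer than $b$ distinct patterns requested at $u$ are not rare. Cut the requests at $u$ greedily into maximal segments with at most $2b$ distinct patterns each. Only the first request for a pattern within a segment can be a miss. Every segment except the last has exactly $2b$ distinct patterns, and so contains at least $b$ rare requests. The last segment has at most $\deg(u)$ distinct patterns. As the very first request is not a miss, a pattern $u$ with at least one request accounts for at most $2r(u)+\deg(u)-1$ misses.

Now fix $i$. As $j$ grows from $i-1$ to $|F|$, the value of $\occ$ for the pattern of $F[i..j]$ never increases, and it stays between $n$ and $1$. Each rare request starting at $i$ divides it by at least $b$. Hence $\sum_u r(u)\le n\lg n/\lg b$. The lemma follows from \eqref{eq:trie} and $\lg b=\Omega(\lg\lg n)$.
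\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:substr}, upper bound]
Run a phase from a one-letter string, obtaining $T$. Every occurrence of $T$ is then a suffix of $S$. By reversing all queries, run a second phase for $S^R$ from $T^R$, and reverse its result. An occurrence of the final string is a prefix of $S$ that ends with an occurrence of $T$, so it is all of $S$.

By Lemmas~\ref{lem:append}, \ref{lem:decoys} and~\ref{lem:misses}, each phase asks
\[
O\left(\min\left(\sigma n,\;n\sqrt{\lg n}+\frac{n\lg n}{\lg\lg n}\right)+n\lg\sigma+\sigma\lg\sigma\right)
\]
queries, which is the stated bound because $\sigma\le n$. All partitions, histories and caches can be computed from $T$ in polynomial time.
\qed
\end{proof}

\subsection{A Matching Lower Bound}

We now show that the term $n\lg n/\lg\lg n$ is unavoidable. We build strings on which every informative query is a conjunction of specific guesses. The following counting argument shows that such queries are weak.

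\begin{lemma}\label{lem:atoms}
Consider a family of at least $r^A$ instances and a finite set of statements, called \emph{atoms}, of which exactly $A\ge1$ are true in each instance. Suppose that, on this family, the answer to each query is either constant or a conjunction of atoms. Then identifying the instance requires at least $(r/(2e)-1)A$ queries.
\end{lemma}

\begin{proof}
Fix coins for which a $Q$-query algorithm is correct on half of the family. Evaluate each conjunction by examining its atoms one at a time, skipping those known to be true and stopping at the first false one. The sequence of outcomes determines the output, and it has at most $A$ true and $Q$ false entries. These sequences form a prefix-free set, so they can be padded to distinct sequences with exactly $A$ true and $Q$ false entries. Thus
\[
\frac{r^A}{2}\le\binom{Q+A}{A}\le\left(\frac{e(Q+A)}{A}\right)^A,
\]
and taking $A$-th roots gives the claim.
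\qed
\end{proof}

For example, the atoms ``$\beta$ immediately follows $\alpha$'' show that a permutation requires $\Omega(n^2)$ ordinary substring queries, in contrast with Theorem~\ref{thm:substr}.

Like the de Bruijn strings behind the lower bound of~\cite{ss}, our instances will agree on all their short substrings. We also need headers that fix the names of the letters, and a mirror symmetry that keeps the boundaries between pieces from leaking information.

Let $s$ be the largest power of two with $s\le\min((\sigma-1)/2,\ \lg n/(2\lg\lg n))$. We may assume $s\ge32$, since otherwise Lemma~\ref{lem:count} already gives the lower bound. Choose $k\ge s$ and $a_1,\dots,a_k\in\{s,2s\}$ such that $N=\prod_j a_j$ satisfies
\[
n/30<kN\le n/15.
\]
To see that this is possible, start with $k=s$ and all $a_j=s$, where $15k\le N=s^s\le\sqrt n$. Double the $a_j$ one at a time. Whenever $\lg s$ of them have been doubled, reset them to $s$ and add a new $a_j=s$. Each of these moves increases $kN$, by a factor of at most two.

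Let $W=[a_1]\times\dots\times[a_k]$. An \emph{instance} $f$ consists of a permutation $f_{j,z}$ of $[a_j]$ for every $j\in[k]$ and every setting $z$ of the other $k-1$ coordinates. It turns $w\in W$ into $y\in W$ in $k$ steps:
\[
y_j=f_{j,z}(w_j),\qquad\text{where } z=(y_1,\dots,y_{j-1},w_{j+1},\dots,w_k).
\]
We call $(y_1,\dots,y_i,w_{i+1},\dots,w_k)$ the \emph{$i$-th state} of $w$. Every step is a bijection of $W$. So, for every $f$ and $i$, each element of $W$ is the $i$-th state of exactly one $w$.

The atoms are the statements $f_{j,z}(\alpha)=\beta$. Exactly $A=kN$ of them are true in each instance, and the number of instances is $\prod_j(a_j!)^{N/a_j}\ge(s/e)^A$.

Define the \emph{headers} $H_t=0^{tk}\,1\,2\cdots(2s)$ for $t\in\{3,4\}$, and the \emph{gadget}
\[
G_f(w)=w\cdot H_3\cdot y\cdot y^R\cdot H_4\cdot w^R,
\]
which has length $g=11k+4s\le15k$. Let $S_f$ be the concatenation of all $N$ gadgets in lexicographic order of $w$, padded with zeros to length $n$. It uses $2s+1\le\sigma$ letters.

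A \emph{window} is an interval of positions, and its \emph{offset} is its first position modulo $g$. A window is \emph{long} if, for some gadget and some $j$, it contains the positions of both $w_j$ and $y_j$ on the same side of the boundary between $y$ and $y^R$. Otherwise it is \emph{short}.

\begin{lemma}\label{lem:windows}
\textup{(a)} The set of strings read in the short windows of $S_f$ does not depend on $f$.
\textup{(b)} If a long window of $S_f$ matches a long window of $S_{f'}$, then the two windows have the same contents and the same offset.
\end{lemma}

\begin{proof}
(a) A window that contains no letter of any $y$ reads the same for all $f$. Consider a short window that contains a letter of $y$ in some gadget. It contains neither end of that gadget, since it would then contain $w_1$ and $y_1$ on that side. So it lies inside the gadget. Let $i+1$ be the least index of a letter of $w$ in it, with $i=k$ if there is none. Because the window is short, its letters of $y$ have indices at most $i$. Its contents are thus a fixed function of the $i$-th state. The corresponding windows in all gadgets are short, and their $i$-th states range over $W$ for every $f$.

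(b) A long window contains a whole header and the nonzero letter before it. So it contains a run of exactly $3k$ or $4k$ equal letters, flanked by different letters on both sides. The other window has such a run in the same place. Runs of nonzero letters have length at most $2k+1$, and no letter follows the padding. Hence the other window has the same header there, and the offsets agree. A header contains every letter, so the contents agree too.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:substr}, lower bound]
The string $S_f$ determines $f$, because every true atom is used in some gadget. By Lemma~\ref{lem:windows}(b), applied to whole strings, a reconstruction of $S_f$ also determines $f$.

Consider a query $X$. If it matches a short window of some instance, the answer is always yes, by Lemma~\ref{lem:windows}(a). If it matches no window of any instance, the answer is always no. Otherwise, by Lemma~\ref{lem:windows}(b), there are a string $V$ and an offset such that the answer is yes exactly when $S_f$ has a long window with that offset and with contents $V$. Some instance has such a window, and there are two cases.
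\begin{enumerate}
\item \textbf{The window lies in one gadget.} Then $V$ displays $w_{i+1},\dots,w_k$ and $y_1,\dots,y_j$, for some $j>i$, and these letters prescribe the states $i,\dots,j$. For every $f$, exactly one gadget has the prescribed $i$-th state. The answer is yes exactly when its steps $i+1,\dots,j$ are as prescribed, which is a conjunction of $j-i$ atoms.
\item \textbf{The window does not lie in one gadget.} Then it contains an end of every gadget that it meets. In the gadget that makes it long, it therefore contains all of $w$ or $w^R$, together with the adjacent header. So $V$ fixes the position of the window, independently of $f$. In each gadget met, the window displays $y_1,\dots,y_j$ for some $j\ge0$. Since $w$ is known, these letters agree with $V$ exactly when $j$ specific atoms hold.
\end{enumerate}
Lemma~\ref{lem:atoms} now gives a lower bound of $(s/(2e^2)-1)kN=\Omega(sn)$. Together with Lemma~\ref{lem:count}, this proves the theorem.
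\qed
\end{proof}

\section{Subsequence Queries}\label{sec:subseq}

In this section, matching is order-preserving, and a query asks whether $X$ matches a subsequence of $S$. For permutations, this is classical pattern containment. Lemma~\ref{lem:count} gives a lower bound of $\Omega(n\lg\sigma)$, and we show that it is attained.

Let $P(u)$ be the number of distinct patterns among the length-$u$ subsequences of $S$. Clearly $P(u)\le\sigma^u$, so the next theorem always applies with $c=\sigma$.

\begin{theorem}\label{thm:subseq}
There is a randomized polynomial-time algorithm that always reconstructs $S$ from order-preserving subsequence queries, without prior knowledge of $S$. If $c\ge2$ and $P(u)\le c^u$ for all $u$, then it asks $O(n\lg c)$ queries, both in expectation and with probability at least $1-2^{-\sqrt n}$.
\end{theorem}

We grow a pattern of $S$ by inserting letters anywhere, and we keep track of the insertions that have not yet been ruled out. The cost is high only if there are often many possible insertions. But then random insertions create a random pattern with much entropy, and $S$ has too few patterns to contain it. This is the counting idea behind the quadratic lower bound for superpatterns~\cite{arratia}. The work lies in applying it to the expensive insertions alone, although they are interleaved with many more cheap ones.

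\subsection{Growing a Pattern on a Grid}

We represent the known pattern by a set $T$ of points in the plane with distinct $x$-coordinates. Its string is the list of $y$-coordinates from left to right.

Any such set defines a \emph{grid}. The \emph{columns} are the open intervals into which the $x$-coordinates cut the $x$-axis. There is a \emph{letter row} for each distinct $y$-coordinate, and a \emph{gap row} for each open interval into which these cut the $y$-axis. A \emph{cell} is the product of a column and a row. To \emph{test} a cell of the grid of $T$, we query the string of $T\cup\{p\}$ for a point $p$ in the cell. The choice of $p$ does not matter.

A cell is \emph{dead} if it is contained in a cell, of the current or an earlier grid, that has tested negative. Otherwise it is \emph{live}. Since $T$ only grows, a dead cell would test negative. A \emph{line} is a column or a gap row, and its \emph{degree} is the number of live cells in it. Letter rows are not lines.

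Each point receives a positive integer \emph{weight} when it is inserted. For an integer $\theta\ge0$, a \emph{$\theta$-block} is a cell of the coarser grid defined by the points of $T$ that have weight at least $\theta$. Algorithm~\ref{alg:grid} always works on a line of maximum degree. Ties, and the choice of a point within a group, are resolved by any fixed rule.

\begin{algorithm}[t]
\caption{Reconstructing $S$ from order-preserving subsequence queries.}
\label{alg:grid}
\DontPrintSemicolon
Let $T=\emptyset$\;
\While{there is a live cell}{
 Let $\Lambda$ be a line of maximum degree, and let $D$ be that degree\;
 Test every live cell of $\Lambda$ \cost*{$D$}
 \If{at least $D/2$ of these cells are still live}{
  Group the live cells of $\Lambda$ by the $\lfloor D/4\rfloor$-block containing them\;
  Choose a group uniformly at random\;
  Add to $T$ a point in a cell of that group, and give it weight $D$\;
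 }
}
\textbf{Output} the string of $T$\;
\end{algorithm}

An insertion cuts one column into two. If it takes place in a gap row, it also cuts that row into two gap rows and a letter row. So every new line is contained in an old line, and
\begin{equation}\label{eq:degree}
\text{an insertion raises the maximum degree by at most $2$.}
\end{equation}

\begin{lemma}\label{lem:weight}
Algorithm~\ref{alg:grid} reconstructs $S$ using at most $11\Phi+2$ queries, where $\Phi$ is the total weight of the inserted points.
\end{lemma}

\begin{proof}
We insert only into cells that have just tested positive, so the string of $T$ always matches a subsequence of $S$. Every iteration inserts a point or kills a cell, so the algorithm stops. If $|T|<n$, then a matching subsequence together with one more position of $S$ gives a cell that would test positive, and this cell is live. Hence $|T|=n$ at the end.

When a point of weight $D$ is inserted, every line has degree at most $D$. The cell of the point becomes at most six cells. The other live cells of its column become two each, and those of its gap row, if any, become three each. So the number of live cells grows by at most $5+3(D-1)\le5D$. Thus at most $1+5\Phi$ tests are negative.

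The iterations that insert a point ask $\Phi$ queries in total. In every other iteration, more than half of the tests are negative, so these ask at most $2(1+5\Phi)$ queries.
\qed
\end{proof}

Every weight is at most $2n+1$. Hence every run asks $O(n^2)$ queries and takes polynomial time.

The reason for choosing a line of maximum degree is that the degree of a line can then grow well beyond $\theta$ only through points of weight at least $\theta$. These points alone therefore distinguish most of its live cells.

\begin{lemma}\label{lem:blocks}
For every integer $\theta\ge0$, at all times, the live cells of a line of degree $d$ lie in at least $d-\theta$ distinct $\theta$-blocks.
\end{lemma}

\begin{proof}
Let the \emph{excess} of a line be its degree minus the number of $\theta$-blocks that contain a live cell of it. We show by induction that every excess is at most $\theta$. Initially every excess is zero, and killing a cell increases no excess.

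After inserting a point of weight $D<\theta$, every degree is at most $D+2\le\theta+1$, by \eqref{eq:degree}. Every excess is then at most $\theta$.

Suppose instead that the new point has weight at least $\theta$. Let $\Lambda'$ be a new line, contained in the old line $\Lambda$. Each live cell of $\Lambda$ gives one live cell of $\Lambda'$, except that one of them may be cut by a coordinate of the new point and give two or three. That coordinate now also separates $\theta$-blocks, so these pieces lie in distinct blocks. Cells that lay in distinct blocks still do. So the number of blocks grows at least as much as the degree, and the excess of $\Lambda'$ is at most that of $\Lambda$.
\qed
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\theta\ge1$ be an integer, and condition on the run up to the random choice in an iteration with $D\ge4\theta$. The new point falls in any given $\theta$-block with probability at most $1/\theta$.
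\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}, there are at least $D/2-\lfloor D/4\rfloor\ge\theta$ groups. Since $\theta\le\lfloor D/4\rfloor$, the given $\theta$-block lies in a single $\lfloor D/4\rfloor$-block.
\qed
\end{proof}

\subsection{Few Points Are Heavy}

Let $N(\theta)$ be the number of points of weight at least $\theta$ at the end of the run. The following lemma is the heart of the analysis. Its bound does not involve the points of weight less than $\theta$ at all.

\begin{lemma}\label{lem:hint}
For all positive integers $\theta$, $h$ and $u$,
\[
\Pr\bigl[N(\theta)\le h\ \text{ and }\ N(4\theta)\ge u\bigr]\le\frac{64^h\,2^u\,P(u)}{\theta^u}.
\]
\end{lemma}

\begin{proof}
Call a point \emph{heavy} if its weight is at least $\theta$. Consider a run in which the event holds, and \emph{mark} its first $u$ points of weight at least $4\theta$. The \emph{$x$-rank} of a heavy point is the rank of its $x$-coordinate among those of all heavy points of the run. Its \emph{$y$-rank} is the rank of its $y$-coordinate among their distinct $y$-coordinates. The \emph{hint} of the run consists of four items:
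\begin{enumerate}
\item the shape $B_x$ of the binary search tree obtained by inserting, without rebalancing, the $x$-coordinates of the heavy points in order of creation;
\item the shape $B_y$ obtained likewise from their $y$-coordinates, skipping repeats;
\item the set $Z\subseteq[h]^2$ of the rank pairs of the marked points;
\item the subset $Z'\subseteq Z$ of pairs whose point was inserted while $\Lambda$ was a gap row.
\end{enumerate}
Note that the in-order number of a node of $B_x$ or $B_y$ is the rank of its key.

\smallskip\noindent\textit{Counting hints.}
There are at most $4^h$ binary trees with at most $h$ nodes. The set $Z$ is determined by its two projections, which are subsets of $[h]$, together with the pattern of the marked points. That pattern belongs to a subsequence of $S$, so it is one of $P(u)$. Given $Z$, there are $2^u$ choices of $Z'$. In total, at most $4^h\cdot4^h\cdot2^h\cdot2^h\cdot P(u)\cdot2^u$ hints are possible.

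\smallskip\noindent\textit{Predicting from a hint.}
Each hint defines a predictor, which watches an arbitrary run. It builds the two search trees from the heavy points created so far and lays them over $B_x$ and $B_y$, starting at the roots. If they do not fit, it remains silent. If they fit, the in-order numbers assign a pair of ranks to every existing heavy point. Just before each random choice with $D\ge4\theta$, the predictor acts as follows.
\begin{itemize}
\item If $\Lambda$ is a column, then all its $x$-values lead to the same empty slot of the current $x$-tree. If $B_x$ has a node at that slot, with in-order number $a$, and $Z\setminus Z'$ has exactly one pair with first entry $a$, the predictor selects that pair.
\item If $\Lambda$ is a gap row, then all its $y$-values lead to the same empty slot of the current $y$-tree. If $B_y$ has a node at that slot, with in-order number $b$, and $Z'$ has exactly one pair with second entry $b$, the predictor selects that pair.
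\end{itemize}
If no pair is selected, the predictor is silent. Otherwise it announces the $\theta$-block whose points compare with each existing heavy point, in both coordinates, as the selected pair compares with the ranks of that point.

\smallskip\noindent\textit{A run is predicted by its own hint.}
Consider a run in the event, watched with its own hint, and a point $p$ of weight at least $4\theta$ that is about to be inserted. The ranks assigned so far are the true ones.

If $\Lambda$ is a column, then $a$ is the $x$-rank of $p$. Since $x$-ranks are distinct, a pair is selected exactly when $p$ is marked, and it is then the pair of $p$.

If $\Lambda$ is a gap row, then $b$ is the $y$-rank of $p$. Every insertion into a gap row creates a new $y$-coordinate, so no other point inserted into a gap row has this $y$-rank. Again a pair is selected exactly when $p$ is marked, and it is the pair of $p$.

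Thus the predictor makes exactly $u$ announcements, and each time the new point falls in the announced block.

\smallskip\noindent\textit{Union bound.}
For a fixed hint, each announcement depends only on the past. By Lemma~\ref{lem:spread}, the probability that there are at least $u$ announcements and the first $u$ are all correct is at most $\theta^{-u}$. Summing over the possible hints proves the lemma.
\qed
\end{proof}

It remains to add up the weights. At a scale where $N(\theta)$ falls quickly, we charge its contribution to the previous scale. At any other scale, Lemma~\ref{lem:hint} applies with $h=O(u)$. We make no attempt to optimize the constants.

\begin{proof}[of Theorem~\ref{thm:subseq}]
By Lemma~\ref{lem:weight}, it suffices to bound $\Phi$. Let $N_j=N(4^j)$, so that $N_0=n$, and let $\Psi=\sum_{j\ge0}4^jN_j$. This sum is finite, and $\Phi=\sum_{\theta\ge1}N(\theta)\le3\Psi$.

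Call $j\ge1$ \emph{flat} if $N_j\ge1$ and $N_{j-1}\le8N_j$. If $j\ge1$ is not flat, then $4^jN_j\le\frac12\,4^{j-1}N_{j-1}$. These terms contribute at most $\Psi/2$, so
\begin{equation}\label{eq:flat}
\Psi\le2n+2\sum_{j\text{ flat}}4^jN_j.
\end{equation}

First consider a flat $j$ with $N_j<\sqrt n$, and let $\theta=4^{j-1}$. The maximum degree is at most $\theta+1$ at the start and after each insertion of weight less than $\theta$. It reaches $4\theta$ before some point of weight at least $4\theta$ is inserted. By \eqref{eq:degree}, $4\theta\le\theta+1+2(N_{j-1}-1)$. Hence $3\theta\le16N_j$, and so $4^j<22\sqrt n$. Summing a geometric series, these $j$ contribute $O(n)$ to \eqref{eq:flat}.

For the other flat $j$, define the nonincreasing function $\rho(u)=\min(c,en/u)$. Since $P(u)\le\binom nu\le(en/u)^u$, we have $P(u)\le\rho(u)^u$. Lemma~\ref{lem:hint}, with $\theta=4^{j-1}$ and $h=8u$, gives
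\[
\Pr[\,j\text{ is flat and }N_j=u\,]\le\left(\frac{2^{51}\rho(u)}{4^j}\right)^u.
\]
For a fixed $u$, the sum of this bound over all $j$ with $4^j>2^{55}\rho(u)$ is at most $2\cdot16^{-u}$. Summing over $u\ge\sqrt n$, we find that, with probability at least $1-2^{-\sqrt n}$, every flat $j$ with $N_j\ge\sqrt n$ satisfies $4^j\le2^{55}\rho(N_j)$.

Suppose that this holds, and let $J$ be the set of these $j$. If $j\in J$ and $N_j\ge u$, then $4^j\le2^{55}\rho(u)$. Therefore
\[
\sum_{j\in J}4^jN_j=\sum_{u=1}^n\ \sum_{j\in J:\,N_j\ge u}4^j\le2^{56}\sum_{u=1}^n\rho(u)\le2^{56}\bigl(n+en(1+\ln c)\bigr),
\]
where the last step splits the sum at $u=n/c$. By \eqref{eq:flat}, $\Phi=O(n\lg c)$. The remaining runs ask $O(n^2)$ queries and have probability at most $2^{-\sqrt n}$, so they add only $O(1)$ to the expectation.
\qed
\end{proof}

\subsection{Pattern-Avoiding Permutations}

For a permutation $\tau$ of length at least three, let $\mathrm{Av}_u(\tau)$ be the set of length-$u$ permutations with no subsequence matching $\tau$. Arratia~\cite{arratia} shows that $|\mathrm{Av}_u(\tau)|^{1/u}$ converges to its supremum $s_\tau$, the \emph{Stanley--Wilf limit}, and Marcus and Tardos~\cite{mt} show that $s_\tau$ is finite. Also $s_\tau\ge4$, because the permutations avoiding a pattern of length three are counted by the Catalan numbers.

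\begin{corollary}
Every permutation of length $n$ can be reconstructed from an expected $O(n\lg n)$ pattern-containment queries. If it avoids $\tau$, then the same algorithm asks an expected $O(n\lg s_\tau)$ queries without being told $\tau$. For large $n$, both bounds are optimal up to an absolute constant.
\end{corollary}

\begin{proof}
Queries with a repeated letter are known to be negative, so only permutations need to be asked. Apply Theorem~\ref{thm:subseq} with $c=n$. If $S$ avoids $\tau$, then so do all its patterns, and we may take $c=s_\tau$. The lower bounds follow from Lemma~\ref{lem:count} with $M=n!$ and $M=|\mathrm{Av}_n(\tau)|$.
\qed
\end{proof}

\section{Conclusion and Open Questions}

We have determined, for all alphabet sizes, the query complexity of string reconstruction from (i) order-preserving substring queries, (ii) parameterized substring queries and (iii) order-preserving subsequence queries, the last for randomized algorithms. In each case $O(n\lg n)$ queries suffice.

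The main remaining question is whether randomness is needed in (iii). There are at most $n^n$ patterns of length $n$. By Theorem~\ref{thm:subseq} and a union bound, some list of $\lceil\sqrt n\lg n\rceil+1$ coin sequences therefore contains a good one for every $S$. For known $n$, trying them in turn with a cutoff gives a deterministic strategy with $O(n^{3/2}\lg^2n)$ queries. We do not know whether $O(n\lg n)$ is possible deterministically.

Parameterized subsequence queries also remain open. Lemma~\ref{lem:hint} relies on the order of the letters, which lets a tree shape identify each new letter with $O(1)$ bits, and we know of no substitute when letters can only be compared for equality.

Finally, the constant in our proof of Theorem~\ref{thm:subseq} is very large. How close to $\lg n!$ can the number of pattern queries for a hidden permutation be brought?

\end{document}
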